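# REM Revisited: From a Product Identity To a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the residual entropy minimization (REM) algorithm of Liu, Liu, Zhang, Zhu and Li. Their main theorem states that, for a connected graph $G=(V,E)$ with $L$ communities, the algorithm finds in $O(L|V|)$ time a new edge that minimizes the normalized residual entropy. We give a short, self-contained proof. Correctness reduces to one quadratic identity, and the running time to a table of least degrees. As in the original, real operations have unit cost and the time bound uses data maintained between calls. We build these data once in $O(|E|+L|V|)$ time and update them in $O(|V|)$ time per added edge. We also show that no deterministic algorithm achieves $O(L|V|)$ with the set-up included.

## 1 Introduction

The communities of a social network can expose facts that their members never disclosed. One defence is to add a few edges so that the communities become harder to detect. Liu, Liu, Zhang, Zhu and Li [1] choose such edges one at a time, each time minimizing the *normalized residual entropy* of the community structure. Their main theorem [1, Theorem 2] says that it suffices to search the *critical* non-edges, and that the search takes $O(L|V|)$ time.

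Their proof has four parts: an entropy comparison by the mean value theorem and a case analysis, a chain-rule computation on an auxiliary joint distribution, an exchange argument, and a sketch of a data structure that files every non-edge by degree.

This paper proves the theorem with less machinery. (1) We write the cost of a non-edge as an integral of the logarithm of a product. One quadratic identity then shows that every cheapest non-edge between two communities is already critical. No mean value theorem, chain rule or exchange step is needed. (2) We replace the lists of non-edges by counters. These are built in $O(|E|+L|V|)$ time, whereas the lists of [1] have quadratic size on sparse graphs. (3) Separately from the proof, we show that for deterministic algorithms the bound $O(L|V|)$ cannot include the set-up, although a sentence in [1] suggests that it does.

**Related work.** Hiding a single community was studied in [2, 3], and structural entropy is due to Li and Pan [4]. The closest work is [1], which contains the only earlier proof of the theorem known to us. We keep three of its ideas and prove what we need of them: the numerator of the objective depends only on the two communities joined; non-edges are compared by smaller degree and degree sum; and each vertex is paired with a non-neighbour of least degree. The comparison is a two-variable case of the classical weak majorization inequality [5].

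The increment of $\sum_w d_w\log d_w$, our cost, is also used for greedy entropy maximization in [6] and for incremental evaluation of structural entropy in [7]. Grouping neighbours by degree is a known device in dynamic graph algorithms [8]. Eppstein's quadtree [9] maintains a cheapest pair for arbitrary costs, but takes quadratic space. Our proofs invoke none of these results.

## 2 Problem Formulation

Let $G=(V,E)$ be a connected simple graph that is not complete, and let $\mathcal P=\{X_1,\dots,X_L\}$ be any partition of $V$ into *communities*. Write $d_w$ for the degree of $w$, and $N[w]$ for the set consisting of $w$ and its neighbours. Let $\nu_j=\sum_{w\in X_j}d_w$, and let $g_j$ count the edges leaving $X_j$. A *non-edge* is a pair of distinct non-adjacent vertices, and $G\oplus e$ is $G$ with the non-edge $e$ added.

The following notions are those of [1]. We use natural logarithms, since the base does not affect $\rho_{\mathcal P}$.

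**Definition 1.** The entropies $\mathcal H(G)$ and $\mathcal H_{\mathcal P}(G)$ are given by

$$2|E|\,\mathcal H(G)=\sum_{w\in V}d_w\ln\frac{2|E|}{d_w},\qquad 2|E|\,\mathcal H_{\mathcal P}(G)=\sum_{j=1}^L\Big[\sum_{w\in X_j}d_w\ln\frac{\nu_j}{d_w}+g_j\ln\frac{2|E|}{\nu_j}\Big].\tag{1}$$

The *normalized residual entropy* is $\rho_{\mathcal P}=(\mathcal H-\mathcal H_{\mathcal P})/\mathcal H$. An *REM deceptor* returns a non-edge $e$ minimizing $\rho_{\mathcal P}(G\oplus e)$.

Both parts of each bracket in (1) are nonnegative. The first is positive if $|X_j|>1$, and the second if $|X_j|=1$. Hence $\rho_{\mathcal P}<1$.

**Definition 2.** For $s\le t$, the *block* $(s,t)$ consists of the non-edges $\{u,v\}$ with $u\in X_s$ and $v\in X_t$. The *volume* of $\{u,v\}$ is $d_u+d_v$. Within a nonempty block, let $\delta$ be the least degree of an endpoint, and $\beta$ the least volume of a non-edge with an endpoint of degree $\delta$. A non-edge $\{u,v\}$ is *critical* if its volume is at most $\beta$ and it minimizes $\min\{d_u,d_v\}$ among the non-edges of that volume in its block.

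Graphs are given by adjacency lists. As is implicit in [1], arithmetic, comparisons and logarithms take constant time.

## 3 REM: Correctness and Running Time

We first restate the algorithm of [1].

**Algorithm 1.** Input: $G$ and $\mathcal P$.

1. Set $\rho^*\leftarrow1$.
2. For each nonempty block, go through its critical non-edges $e$ in any order. Whenever $\rho_{\mathcal P}(G\oplus e)<\rho^*$, set $e^*\leftarrow e$ and $\rho^*\leftarrow\rho_{\mathcal P}(G\oplus e)$.
3. Return $e^*$.

The *cost* of a non-edge with endpoint degrees $x,y$ is the amount by which adding it increases $\sum_w d_w\ln d_w$. Since $(z\ln z)'=1+\ln z$, the cost equals

$$c(x,y)=2+\int_0^1\ln\big((x+\theta)(y+\theta)\big)\,d\theta .\tag{2}$$

**Lemma 1.** *Every cheapest non-edge $e$ of a block minimizes $\rho_{\mathcal P}(G\oplus e)$ over that block, and is critical.*

*Proof.* Put $M=2|E|+2$ and $K=M\ln M-\sum_w d_w\ln d_w$. For $\{u,v\}$ in block $(s,t)$, let primes denote values in $G\oplus\{u,v\}$. For this graph the first sum in (1) is $K-c(d_u,d_v)>0$. Subtracting the second sum from the first gives the numerator in

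$$\rho_{\mathcal P}(G\oplus\{u,v\})=\frac{R_{st}}{K-c(d_u,d_v)},\qquad R_{st}=\sum_{j=1}^L(\nu'_j-g'_j)\ln\frac{M}{\nu'_j}\ \ge 0.\tag{3}$$

The values $\nu'_j,g'_j$ are the same for all non-edges of the block, so the first claim follows.

Suppose that a cheapest non-edge, with degrees $a\le b$, is not critical. Then the block has a non-edge with degrees $x\le y$ such that $x\le a$ and $x+y\le a+b$, with one of these two inequalities strict. Indeed, if $a+b>\beta$, take $x=\delta$ and $x+y=\beta$; otherwise Definition 2 gives one with equal volume and $x<a$. For all $\theta\in[0,1]$,

$$(a+\theta)(b+\theta)-(x+\theta)(y+\theta)=(a-x)(b-x)+(x+\theta)(a+b-x-y)>0 .$$

By (2), $c(x,y)<c(a,b)$, a contradiction. $\square$

Let $m(u,t)$ be the least degree of a vertex in $X_t\setminus N[u]$, or $\infty$ if there is none.

**Lemma 2.** *The table $m$ can be built in $O(|E|+L|V|)$ time, and updated in $O(|V|)$ worst-case time when an edge is added.*

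*Proof.* Sort the communities by degree, using one bucket sort of $V$. To find the row $m(u,\cdot)$, mark $N[u]$ and walk along each community until an unmarked vertex appears. This takes $O(L+d_u)$ time per row.

For each *class* $C=C(t,d)=\{v\in X_t:d_v=d\}$, also store $|C|$ and the vector $h_C=\sum_{v\in C}\mathbf 1_{N[v]}$, as a list of its nonzero entries. One pass through the adjacency lists, class by class, builds these vectors. Note that $C\subseteq N[u]$ exactly when $h_C(u)=|C|$.

When $\{p,q\}$ is added, only $p$ and $q$ change class or neighbourhood. So at most four vectors change, and each can be unpacked into an array, corrected and repacked in $O(|V|)$ time. Recompute the rows of $p$ and $q$ by a pass over $V$.

Any other vertex $u$ keeps its non-neighbours, and their degrees rise by at most one. Thus a finite entry $m(u,t)=d$ becomes $d+1$ if now $C(t,d)\subseteq N[u]$, and otherwise stays $d$. A change is possible only if $p$ or $q$ has just left $C(t,d)$. Testing these at most two classes against every $u$ takes $O(|V|)$ time. $\square$

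**Theorem 1** ([1, Theorem 2]). *For every connected, non-complete simple graph $G$ and every partition into $L$ communities, Algorithm 1 is an REM deceptor. In the unit-cost model, after a single set-up in $O(|E|+L|V|)$ time, it can be implemented in $O(L|V|)$ worst-case time per call. This includes adding the returned edge and updating the data for the next call.*

*Proof.* By Lemma 1, step 2 meets a minimizer of every nonempty block. Since $\rho_{\mathcal P}<1$, it records and returns a global minimizer.

Let step 2 begin each block with a cheapest non-edge, as Lemma 1 permits. No later member of the block can pass the strict test, so all of them may be skipped. By (2), $c$ increases in each argument. The least cost in block $(s,t)$ is therefore

$$\min\{\,c(d_u,m(u,t)) : u\in X_s,\ m(u,t)<\infty\,\},\tag{4}$$

and the block is empty exactly when this set is. Evaluating (4) for all blocks takes $O(\sum_sL|X_s|)=O(L|V|)$ time.

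The numbers $d_w,\nu_j,g_j$ are computed during the set-up and updated in constant time per added edge. From them we get $K$ and $\sum_j(\nu_j-g_j)\ln(M/\nu_j)$ in $O(|V|)$ time. Each $R_{st}$ differs from this sum in at most two terms, so (3) takes constant time for each of the at most $L^2\le L|V|$ blocks.

For the winning pair $(u,t)$, one pass over $V$ finds a vertex $v\in X_t\setminus N[u]$ of degree $m(u,t)$. Return $\{u,v\}$ and update the table by Lemma 2. $\square$

Some skipping in step 2 is unavoidable, and [1] also does it: in a regular graph every non-edge is critical. When $|E|=O(L|V|)$, the bound $O(L|V|)$ covers our set-up as well.

## 4 Hard Instances

This section is not needed for Theorem 1. It shows that separating the set-up from the calls is necessary.

**Proposition 1.** *Without preprocessing, every deterministic REM deceptor needs $\Omega(|V|^2)$ time in the worst case, even if $L=2$ and all $d_w,\nu_j,g_j$ are supplied. This holds both for unsorted adjacency lists and for adjacency matrices.*

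*Proof.* Let $r\ge2$. Take disjoint cliques $X_1=U\sqcup U'$ and $X_2=W\sqcup W'$, with $|U|=|W|=r$ and $|U'|=|W'|=2r$. Join $U$ completely to $W$, and $U'$ completely to $W'$, to obtain $G_0$. The degrees are $4r-1$ on $U\cup W$ and $5r-1$ elsewhere. Number the vertices of the four sets as $u_i,u'_i,w_j,w'_j$.

For $1\le i,j\le r$, form $G_{ij}$ by switching the edges $u_iw_j,\ u'_iw'_j$ to $u_iw'_j,\ u'_iw_j$. This preserves all the supplied numbers. In $G_{ij}$ every non-edge lies in block $(1,2)$, and $R_{12}>0$. Only the non-edge $u_iw_j$ has both degrees equal to $4r-1$, so by (2) and (3) it is the unique correct answer.

In either representation, the $r^2$ switches overwrite pairwise disjoint sets of input cells. An algorithm that reads fewer than $r^2-1$ cells of $G_0$ misses two of these sets. It then gives the same answer on the two corresponding graphs, and errs on at least one. Since $|V|=6r$, the claim follows. $\square$

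## 5 Conclusions and Future Work

The correctness of REM follows from formula (3) and one quadratic identity. Its running time follows from a table of least degrees maintained by counters. Together these give $k$ successive REM edges in $O(|E|+kL|V|)$ unit-cost operations, set-up included.

Two questions lie outside this argument: (1) whether the same time bound holds for weighted graphs, where degrees need not rise in unit steps; and (2) how close $k$ greedy choices come to the best set of $k$ edges.

## References

[1] Y. Liu, J. Liu, Z. Zhang, L. Zhu and A. Li. REM: From structural entropy to community structure deception. *NeurIPS*, 2019.

[2] V. Fionda and G. Pirrò. From community detection to community deception. arXiv:1609.00149.

[3] M. Waniek, T. Michalak, M. Wooldridge and T. Rahwan. Hiding individuals and communities in a social network. *Nature Human Behaviour* 2, 2018.

[4] A. Li and Y. Pan. Structural information and dynamical complexity of networks. *IEEE Transactions on Information Theory* 62(6), 2016.

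[5] A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer, 2011.

[6] X. Liu, L. Fu and X. Wang. Bridging the gap between von Neumann graph entropy and structural information: Theory and applications. *The Web Conference*, 2021.

[7] R. Yang, H. Peng, C. Liu and A. Li. Incremental measurement of structural entropy for dynamic graphs. arXiv:2207.12653.

[8] M. C. Lin, F. J. Soulignac and J. L. Szwarcfiter. Arboricity, h-index, and dynamic algorithms. arXiv:1005.2211.

[9] D. Eppstein. Fast hierarchical clustering and other applications of dynamic closest pairs. arXiv:cs/9912014.
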